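# A Square-Root Dimension Barrier for Sampling on Riemannian Manifolds via Exponential Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many exponential maps are needed to sample the volume measure of a closed $d$-dimensional Riemannian manifold whose metric is known only through an oracle. A query names any point and direction. The oracle returns the exact geodesic, up to a length polynomial in $d$, and all derivatives of the metric along it. We construct metrics with $\mathrm{Ric}\ge g$, whose curvature tensor and its covariant derivative are bounded by universal constants, on which every randomized algorithm without a warm start needs $\Omega(\sqrt d/\log d)$ queries to bring the total variation error below $0.9$. With polynomially many parallel queries, it still needs $\Omega(\sqrt d/\log^2 d)$ rounds. Thus the primitives of geometric Langevin MCMC cannot give subpolynomial dimension dependence under $CD(1,\infty)$ and bounded curvature, even for a constant potential. Our metrics also have Jacobi operators of bounded Frobenius norm. Under this additional condition, $O(\sqrt d\log d)$ queries suffice for constant accuracy, so the exponent $1/2$ is exact.

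## 1 Introduction

Geometric Langevin MCMC samples from $d\pi^*\propto e^{-h}d\mathrm{vol}_g$ on a $d$-dimensional manifold $(M,g)$ by iterating

$$x_{k+1}=\mathrm{Exp}_{x_k}\big(\delta\beta(x_k)+\sqrt\delta\,\zeta_k\big),\tag{1.1}$$

where $\beta=-\frac12\nabla h$ and $\zeta_k$ is a standard Gaussian in $T_{x_k}M$. Cheng, Zhang and Sra (2022) proved that $\tilde O(\varepsilon^{-2})$ steps give Wasserstein error $\varepsilon$ when the curvature is bounded and the drift is Lipschitz and dissipative. Even for $h=0$ and positive Ricci curvature, their bound contains a factor polynomial in $d$.

Their result has two attractive features. The algorithm uses the geometry only through inner products and exponential maps, and the hypotheses do not refer to coordinates. We ask how much of the polynomial factor *any* method with these features can save. We take $h=0$, so that the only unknown is the geometry.

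### Motivation for counting exponential maps

If $\mathrm{Ric}\ge g$, the diameter is at most $\pi\sqrt d$. One exponential map of that length can therefore reach any point, and a lower bound cannot come from counting the distance travelled.

There are also reasons to expect very fast algorithms. Under pinched positive sectional curvature, geodesic walks mix at a dimension-free rate (Mangoubi and Smith, 2018). In Euclidean space, potentials with Hessian between $I$ and $2I$ and a known minimizer can be sampled with $d^{o(1)}$ gradient queries (OpenAI, 2026). Polylogarithmically many parallel rounds also suffice there (Anari, Chewi and Vuong, 2024). We show that neither Euclidean statement has an analog for an unknown metric.

## 2 Overview of Main Contributions

**Our first contribution** is a geometric barrier (Lemma 1). We build a region of width $O(\log d)$, with positive Ricci curvature and bounded sectional curvature, that stops any prescribed geodesic of polynomial length with constant probability. The randomness lies in the metric, and geodesics are computed exactly.

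The background metric is a warped product in which small factors shrink while a large one grows. This way of obtaining positive Ricci curvature goes back to Nabonnand (1980); see Pan and Wei (2022) and Pan (2022). We add a random perturbation that defeats both exact aiming and repeated attempts by one long geodesic.

**Our second and main contribution** is an $\tilde\Omega(\sqrt d)$ lower bound for all randomized algorithms in the oracle model of Definition 1, with polynomial length and polynomially many queries per round (Theorem 1). We know of no earlier lower bound that is polynomial in $d$ and holds for all algorithms under these curvature hypotheses.

Work after Cheng et al. has mainly concerned upper bounds. Bharath et al. (2024) and Zhan and Sugiyama (2026) study the weak and strong errors of the Euler scheme. Eberle and Lörler (2024) bound the $L^2$ relaxation time of randomized Hamiltonian Monte Carlo. On our class, Jiang (2026) gives $\tilde O(d)$ Metropolis steps from a warm start. Euclidean lower bounds at constant accuracy and condition number (Dogariu, 2026; Zhou and Suzuki, 2026) are subpolynomial in $d$.

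The closest results in spirit come from optimization on a known negatively curved space. Hamilton and Moitra (2021) proved a lower bound for noisy oracles, and Criscitiello and Boumal (2022) removed the noise by perturbing the objective with small bumps. Our bookkeeping across barriers follows the probabilistic zero-chain method of Arjevani et al. (2023).

**Our third contribution** is an upper bound that matches up to logarithms when the Jacobi operators have bounded Frobenius norm (Theorem 2). This class contains our hard instances. The proof tests the velocity distribution against an optimal transport potential. That idea is due, in Euclidean space, to Lu (2026); see also Monmarché and Wang (2026) and Mitra et al. (2026). Lemma 3 supplies the curvature correction.

## 3 Preliminaries: Key Assumptions and Notation

Manifolds are smooth, closed and connected, with $d\ge2$. We write $\pi^*$ for the normalized volume and $R$ for the curvature tensor. The norm $\|\cdot\|$ of a tensor is its supremum over unit arguments, and $\|\cdot\|_F$ is the Frobenius norm. The constants $c,C$, and those in $O(\cdot)$ within proofs, are universal.

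**Assumption 1.** $\mathrm{Ric}\ge g$.

This is $CD(1,\infty)$ for $h=0$, so Brownian motion contracts at a dimension-free rate.

**Assumption 2.** All sectional curvatures lie in $[-L_R,L_R]$, and $\|\nabla R\|\le L_R'$.

**Assumption 3.** $\|R(\cdot,v)v\|_F\le\Lambda$ for all unit vectors $v$.

Assumption 3 bounds the sectional curvatures by $\Lambda$. It holds with $\Lambda=1$ whenever $\mathrm{Ric}=g$ and the sectional curvature is nonnegative, for example on products of unit 2-spheres.

**Definition 1 (Geodesic oracle of length $N$).** The algorithm knows the smooth manifold $M$ but not the metric. A query is any $x\in M$ and nonzero $v\in T_xM$. The answer is the unit-speed geodesic $\gamma:[0,N]\to M$ from $x$ in direction $v$, together with the metric and all its coordinate derivatives at every point of $\gamma$. A *$(K,Q)$-algorithm* makes $K\ge1$ adaptive rounds of at most $Q\ge1$ queries and then outputs any point of $M$. Randomness and computation are unrestricted.

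An answer determines exponential maps, parallel transport, curvature and Jacobi fields along $\gamma$. Query points need not have been visited before.

### 3.1 An illustrative example: aiming into a cusp

On the surface $ds^2+e^{-2s}d\theta^2$, geodesics conserve the momentum $e^{-2s}\dot\theta$. A geodesic leaving $s=0$ at angle $\epsilon$ to $\partial_s$ therefore never passes $s=\log(1/\sin\epsilon)$. A polynomially small aiming error limits its progress to a logarithmic distance.

This does not yet give a lower bound, because the Ricci curvature is negative and an algorithm can choose $\epsilon=0$. The next section removes both defects.

## 4 Blocking Geodesics by Perturbing the Metric

**Lemma 1 (Informal version of Lemma 5).** *The metric below contains $\Theta(\sqrt d/\log N)$ consecutive stages, each with independent random parameters. Any fixed geodesic of length $N$ that starts before a stage fails to cross it with probability at least $1/16$.*

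### Proof Sketch for Lemma 1

Each stage owns two very large 3-spheres, a *gate* and a *clock*. The gate shrinks to unit size, so only geodesics with bounded angular momentum in it can pass. Just before this happens, a tiny perturbation of the metric kicks that momentum.

A long geodesic can return many times, and later kicks could cancel earlier ones. To prevent this, a weak force makes one coordinate of the clock monotone, and we index the kicks by that coordinate. The geodesic then never reuses randomness. Its momentum is close to an isotropic martingale in $\mathbb R^3$, which is unlikely to return near the origin, however the visits are timed.

### Details for Construction of the Metric

Let $N\ge d$, and let $A$ be a large universal constant. Set

$$b=N^{210},\quad \eta=N^{-160},\quad\lambda=N^{-50},\quad w=1+\log b,$$

$$\varrho=\sqrt d/A,\quad J=\lfloor\varrho/(8w+12)\rfloor,\quad n=d-6J.$$

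Let $(B,g_B)$ be the round $n$-sphere of radius $\varrho$, with height function $z\in[-\varrho,\varrho]$. Put $M=B\times(S^3)^{2J}$, where $S^3\subset\mathbb R^4$ is the unit sphere.

Let $z_j=\frac34\varrho-j(2w+3)$, so that $z_J\ge\varrho/2$. Stage $j\in\{1,\dots,J\}$ is the region $z_j\le z\le z_{j-1}$, with depth coordinate $s_j=z_{j-1}-z$. Its gate is factor $2j-1$ and its clock is factor $2j$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $c_\chi=\int\chi$ and $\sigma=c_\chi^{-1}\chi*\mathbf 1_{[0,\log b]}$. Then $0\le\sigma\le1$, its support lies in $(0,w)$, and $\int\sigma=\log b$. Define functions of $z$ by

$$\psi_0=\frac{z^2}{8\varrho^2},\qquad\psi_{2j-1}=\psi_0+\int_{s_j-3}^\infty\sigma,\qquad\psi_{2j}=\psi_0+\int_{s_j-3-w}^\infty\sigma.$$

The background metric is

$$\bar g=g_B+\sum_{i=1}^{2J}g_i,\qquad g_i=e^{2\psi_i}g_{S^3}.\tag{4.1}$$

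The gate has radius $be^{\psi_0}$ for $s_j\le3$ and radius $e^{\psi_0}$ for $s_j\ge3+w$. The clock has radius $be^{\psi_0}$ for $s_j\le3+w$.

Each stage has its own independent uniform parameters: an index $\iota\in\{1,2\}$, a phase $\omega\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, and signs $\xi_{m,a},\xi'_{m,a}\in\{\pm1\}$ for integers $|m|\le b/\lambda+1$ and $1\le a\le4$. Write $\theta,\phi\in S^3$ for the positions in its gate and clock, and put $y=b\phi_\iota$. Define

$$U_m(\theta)=\sum_{a=1}^4\big(\xi_{m,a}\cos b\theta_a+\xi'_{m,a}\sin b\theta_a\big),$$

$$u_j=N^{-3}\chi(s_j-1)\sin(N^{-2}y+\omega)+\eta\,\chi(s_j-2)\sum_m\chi(y/\lambda-m)\,U_m(\theta).\tag{4.2}$$

The first term drives the clock and the second kicks the gate. Finally, set

$$g=(1+2u)\bar g,\qquad u=\sum_ju_j.\tag{4.3}$$

**Lemma 2.** *For a suitable universal $A$ and all $N\ge d\ge C$, every realization of (4.3) satisfies Assumptions 1–3 with $L_R=L_R'=\Lambda=C$. Moreover, $|u|\le CN^{-3}$ and $\int|z|\,d\pi^*\le C$.*

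The proof is in Appendix A. The last bound says that almost all the volume lies beyond the last stage.

## 5 A Lower Bound for All Algorithms

**Theorem 1 (Lower bound for the geodesic oracle).** *There are universal $c,C>0$ with the following property. For all $N\ge d\ge C$, there is a $d$-manifold $M$ and a finite family of metrics on it, each satisfying Assumptions 1–3 with $L_R=L_R'=\Lambda=C$. If a $(K,Q)$-algorithm uses the oracle of length $N$ and*

$$K\le\frac{c\sqrt d}{\log N\,\log(2Q)},$$

*then for some metric in the family its output law $\nu$ satisfies*

$$\|\nu-\pi^*\|_{TV}\ge0.9\qquad\text{and}\qquad W_1(\nu,\pi^*)\ge c\sqrt d.$$

The proof is in Appendix C.

### Discussion of Theorem 1

**For polynomial $N$,** the bound is $\Omega(\sqrt d/\log d)$ sequential queries, or $\Omega(\sqrt d/\log^2d)$ rounds when $Q$ is polynomial. It remains $d^{1/2-o(1)}$ when $N$ and $Q$ are as large as $\exp(d^{o(1)})$. Below the threshold, the Wasserstein error is a constant fraction of the diameter.

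**The instances satisfy Theorem 1 of Cheng et al.,** with $\beta=0$, $q=L_{\mathrm{Ric}}=0$ and $\mathcal R=4\sqrt d$ in their notation. The exponential factor in that theorem then equals one, and our result shows that no algorithm can make the remaining factor subpolynomial. The instances also satisfy the curvature and $CD(\cdot,\infty)$ conditions of their Theorem 2 with dimension-free constants. As worded, that theorem additionally asks for a strictly contracting drift, which no closed manifold admits.

**The scope of the model matters.** The metric is unknown and no warm start is supplied. The oracle does not find minimizing geodesics between prescribed distant points. We claim nothing about algorithms with such additional access.

### Proof Sketch of Theorem 1

We pull back (4.3) by a random diffeomorphism, so that guessing a point beyond a stage fails with probability at least $1/2$. This changes no intrinsic quantity. Together with Lemma 1, it gives a geometric tail for the number of new stages that one query reaches. Each round therefore advances by $O(\log 2Q)$ stages in expectation.

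## 6 A Matching Upper Bound

Start from any $x_0$. Let $x_1=\mathrm{Exp}_{x_0}(v)$, with $v$ uniform in the ball of radius $1/(4\sqrt\Lambda)$. For $k\ge1$, draw a standard Gaussian $\zeta_k\in T_{x_k}M$ and an independent $t_k$ uniform on $[0,T]$, and set

$$x_{k+1}=\mathrm{Exp}_{x_k}(t_k\zeta_k).\tag{6.1}$$

This is (1.1) for $h=0$, with a large random step size.

**Theorem 2 (Convergence with long random steps).** *Suppose Assumptions 1 and 3 hold with $1\le\Lambda\le d$. Let $\varepsilon\in(0,\frac12)$ and $T=32d/\varepsilon^2$. If $K\ge C\sqrt{\Lambda d}\,\log(d/\varepsilon)$, then $\mathrm{KL}(\mathrm{Law}(x_K)\,\|\,\pi^*)\le\varepsilon^2$.*

The proof is in Appendix D.

### Discussion of Theorem 2

Fix $\Lambda$, and take $\varepsilon=1/10$, $N=d^3$ and the smallest admissible $K$. By Markov's inequality, some step is longer than $N$ with probability at most $KdT^2/N^2=o(1)$. One extra query reveals the metric at $x_0$. By Pinsker's inequality, (6.1) thus gives an algorithm in the sense of Definition 1 with total variation error at most $1/10$ for large $d$.

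**Under Assumptions 1–3 with the constants of Theorem 1, the optimal number of queries at this length and accuracy lies between $c\sqrt d/\log d$ and $C\sqrt d\log d$.** Polynomially many parallel queries save at most logarithmic factors. We do not claim a matching upper bound without Assumption 3.

### Proof Sketch of Theorem 2

The geodesic flow preserves relative entropy on $TM$. The entropy of the position must therefore drop whenever the velocity ceases to be Gaussian. We detect this with the quadratic form $\nabla^2\varphi$, where $\varphi$ is the transport potential from the new law to $\pi^*$. Its average along a long geodesic is almost nonnegative. The following lemma shows that a Gaussian velocity would make it substantially negative.

**Lemma 3.** *Let $\kappa\ge1$ and $\alpha=1/(6\kappa)$. Let $\mathsf R(s)$, $s\in[0,1]$, be a continuous family of symmetric matrices with $\operatorname{tr}\mathsf R\ge0$ and $\|\mathsf R\|_F\le\ell\le\kappa^2$. Suppose $Y''+\mathsf RY=0$, $Y(0)=I$ and $Y'(0)=-S$, with $S$ symmetric and $Y$ invertible on $[0,1]$. Then $I-\alpha S\succeq\frac12I$ and*

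$$\log\det(I-\alpha S)\ge\alpha\log\det Y(1)-\tfrac12\alpha^4\ell^2.$$

## References

- N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- K. Bharath, A. Lewis, A. Sharma, M. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882, 2024.
- R. Bishop, B. O'Neill. Manifolds of negative curvature. *Trans. AMS*, 1969.
- J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*, 1982.
- X. Cheng, J. Zhang, S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS*, 2022; arXiv:2402.10357.
- D. Cordero-Erausquin, R. McCann, M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 2001.
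- C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
- E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- A. Eberle, F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710, 2024.
- L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
- M. Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045, 2026.
- J. Lamperti. Criteria for the recurrence or transience of stochastic process I. *J. Math. Anal. Appl.*, 1960.
- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
- O. Mangoubi, A. Smith. Rapid mixing of geodesic walks on manifolds with positive curvature. *Ann. Appl. Probab.*, 2018.
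- S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
- P. Monmarché, L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.
- P. Nabonnand. Sur les variétés riemanniennes complètes à courbure de Ricci positive. *C. R. Acad. Sci. Paris*, 1980.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- J. Pan. The Grushin hemisphere as a Ricci limit space with curvature $\ge1$. arXiv:2211.02747, 2022.
- J. Pan, G. Wei. Examples of Ricci limit spaces with non-integer Hausdorff dimension. *Geom. Funct. Anal.*, 2022.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
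- Z. Zhan, M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626, 2026.
- H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

# Appendices

Appendix A verifies the curvature bounds, and Appendix B analyzes one stage. Appendix C combines them to prove Theorem 1. In these three appendices, $d$ and hence $N$ exceed a large universal constant. Appendix D proves Theorem 2 and is independent of the others.

## A Curvature of the Construction

**Proof of Lemma 2.** Sums over $i$ or $k$ run from $1$ to $2J$. We have $2J\le\varrho$ and $n\ge d/2$. The translates of $\sigma$ appearing in the $\psi_i'$ have disjoint supports. Hence

$$\psi_i\ge0,\qquad\sum_i|\psi_i'|\le2,\qquad\sum_i\big(|\psi_i''|+|\psi_i'''|\big)\le C_0.\tag{A.1}$$

Here and in Step 2, $C_0$ denotes constants independent of $A$.

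**Step 1: The curvature tensor of $\bar g$.** On $B$ we have $|\nabla z|^2=1-z^2/\varrho^2$ and $\nabla_B^2z=-z\varrho^{-2}g_B$. Put

$$G=\sum_i\psi_i'g_i,\qquad H_i=e^{-\psi_i}\nabla_B^2e^{\psi_i}=(\psi_i''+\psi_i'^2)\,dz^2-z\varrho^{-2}\psi_i'g_B.$$

Let $\odot$ be the Kulkarni–Nomizu product, normalized so that $\frac12g\odot g$ has sectional curvature $1$. The warped product formulas (Bishop and O'Neill, 1969), applied to each factor, give

$$\bar R=\frac{g_B\odot g_B}{2\varrho^2}+\sum_i\frac{e^{-2\psi_i}}2g_i\odot g_i-\sum_iH_i\odot g_i-\frac{|\nabla z|^2}2G\odot G.\tag{A.2}$$

**Step 2: Ricci curvature.** The Ricci tensor has no mixed terms between factors. On the base it equals

$$(n-1)\varrho^{-2}g_B-3\sum_iH_i\ \ge\ (A^2/4-C_0)\,g_B.$$

On factor $i$ it equals $g_i$ times

$$2e^{-2\psi_i}+\frac{nz}{\varrho^2}\psi_i'-|\nabla z|^2\Big(\psi_i''+3\psi_i'\sum_k\psi_k'\Big).$$

For $z\ge\varrho/2$ we have $\psi_i'\ge z/(4\varrho^2)$, so this is at least $A^2/32-C_0$. For $z\le\varrho/2$ we have $\psi_i=\psi_0$, so it is at least $2e^{-1/4}-2/\varrho$. Fixing $A$ large and then taking $d$ large gives $\mathrm{Ric}_{\bar g}\ge\frac32\bar g$.

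**Step 3: Upper bounds.** At a unit vector $v$, the Jacobi operator of a product $S\odot S'$ is

$$S(v,v)S'+S'(v,v)S-Sv\otimes S'v-S'v\otimes Sv.$$

The four terms of (A.2) therefore contribute Frobenius norms of order at most

$$\sqrt n/\varrho^2,\qquad\sum_ig_i(v,v),\qquad\sum_i\|H_i\|_F,\qquad\|G\|_F^2.$$

All four are bounded, by (A.1) and $\sqrt n/\varrho\le A$. This also bounds the sectional curvatures. For the connection of $\bar g$,

$$\nabla^2z=-z\varrho^{-2}g_B+|\nabla z|^2G,$$

$$(\nabla_Xg_i)(Y,Z)=-d\psi_i(Y)g_i(X,Z)-d\psi_i(Z)g_i(X,Y).$$

Thus $\|\nabla g_i\|\le2|\psi_i'|$ and $\|\nabla g_B\|\le4$. Differentiating (A.2) and using (A.1) gives $\|\nabla\bar R\|\le C$. Likewise, $\|\nabla^kz\|\le C$ for $1\le k\le3$.

**Step 4: The perturbation.** A Euclidean coordinate $\theta_a$ on factor $i$ satisfies $|\nabla\theta_a|\le e^{-\psi_i}$ and

$$\nabla^2\theta_a=-\theta_ae^{-2\psi_i}g_i-d\psi_i\otimes d\theta_a-d\theta_a\otimes d\psi_i.$$

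Its first three covariant derivatives thus have norm $O(e^{-\psi_i})$. On the support of $u_j$, both factors of stage $j$ have radius at least $b$. There, $y$ and $b\theta_a$ have bounded derivatives of orders one to three. The terms of (4.2) have disjoint supports, over all $j$ and $m$, so

$$\|\nabla^ku\|\le C(N^{-3}+\eta\lambda^{-3})\le CN^{-3},\qquad0\le k\le3.$$

Write $g=e^{2f}\bar g$. Its curvature tensor is

$$R=e^{2f}\Big(\bar R-\bar g\odot\big(\nabla^2f-df\otimes df+\tfrac12|df|^2\bar g\big)\Big),$$

and the two connections differ by a tensor of norm at most $3|df|$. Hence $R$ and $\nabla R$ change by $O(N^{-3})$ in norm. The Ricci tensor and the Frobenius norms change by $O(dN^{-3})$. Assumptions 1–3 follow.

**Step 5: Volume.** Under $\mathrm{vol}_{\bar g}$, the density of $z$ is proportional to

$$(1-z^2/\varrho^2)^{n/2-1}\exp\Big(3\sum_i\psi_i(z)\Big).$$

Since $\psi_i(0)=0$, this is at most $e^{-z^2+6|z|}$. On $[0,1]$ it is at least a positive constant. Passing to $g$ multiplies the volume form by $(1+2u)^{d/2}\in[\frac12,2]$. Thus $\int|z|\,d\pi^*\le C$. ∎

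## B Analysis of One Stage

### B.1 A Transience Estimate

The next lemma uses a Lyapunov function of the classical type introduced by Lamperti (1960).

**Lemma 4.** *Let $r,V>0$, let $X_0\in\mathbb R^3$ be fixed, and let $X_{m+1}=X_m+a_mZ_m$. Suppose that, for a filtration $(\mathcal G_m)$:*

- *$a_m\in[0,r/1000]$ is $\mathcal G_m$-measurable;*
- *$Z_m$ is $\mathcal G_{m+1}$-measurable and $|Z_m|\le3$;*
- *given $\mathcal G_m$, the vector $Z_m$ has mean $0$ and covariance $I_3$.*

*With $V_m=\sum_{k<m}a_k^2$,*

$$\mathbb P\big(\exists m:\ V_m\ge V,\ |X_m|\le r\big)\le(8r^2/V)^{1/4}.$$

**Proof.** Let $W_m=r^2+|X_m|^2+\frac14(V-V_m)_+$. Its increment is

$$\Delta=2a_m\langle X_m,Z_m\rangle+a_m^2|Z_m|^2-e_m,\qquad0\le e_m\le a_m^2/4.$$

Since $a_m\le\sqrt{W_m}/1000$, we have $|\Delta|\le W_m/100$. Given $\mathcal G_m$,

$$\mathbb E\Delta\ge\tfrac{11}4a_m^2,\qquad\mathbb E\Delta^2\le(2a_m\sqrt{W_m}+9a_m^2)^2\le4.1\,a_m^2W_m.$$

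For $|x|\le1/100$ we have $(1+x)^{-1/4}\le1-x/4+x^2/6$. As $4.1/6<11/16$, the process $W_m^{-1/4}$ is a positive supermartingale. It starts below $(V/4)^{-1/4}$, and on the event in question it reaches $(2r^2)^{-1/4}$. The maximal inequality gives the claim. ∎

### B.2 The Barrier

**Lemma 5.** *Fix a stage $j$, the parameters of all other stages, a point $x$ with $z(x)>z_{j-1}-1$, and a direction at $x$. With probability at least $1/16$ over the parameters of stage $j$, the resulting $g$-geodesic of length $N$ stays in $\{z>z_j\}$.*

**Proof.** Write $s=s_j$.

**Step 1: Equations of motion.** By the Jacobi–Maupertuis principle, the geodesic is a reparametrization of the solution of

$$\nabla_{\dot x}\dot x=\nabla u,\qquad|\dot x|^2=1+2u,$$

where all operations refer to $\bar g$. Its $g$-length element is $(1+2u)\,dt$, so it suffices to consider $t\le2N$. The speed is at most $2$, which gives $|\dot s|\le2$. Since $u_j$ vanishes near $x$, the initial velocity does not depend on stage $j$.

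Let $t_*$ be the smaller of $2N$ and the first time at which $s=3+w$. We work on $[0,t_*]$ and bound the probability that $s(t_*)=3+w$. On this interval the clock has radius $be^{\psi_0}$, so $|\dot y|\le2$.

On factor $i$, with position $\vartheta\in S^3$, the Euler–Lagrange equation is

$$\tfrac d{dt}\big(e^{2\psi_i}\dot\vartheta\big)=-e^{2\psi_i}|\dot\vartheta|^2\vartheta+(I-\vartheta\vartheta^\top)\,\partial_\vartheta u.\tag{B.1}$$

Only $u_j$ depends on $\theta$ or $\phi$. For the clock, set $p=e^{2\psi_0}\dot y$. Taking coordinate $\iota$ of (B.1) and dividing by $b$ gives

$$\dot p=N^{-5}\chi(s-1)(1-\phi_\iota^2)\cos(N^{-2}y+\omega)+O(N^{-110}).\tag{B.2}$$

The error collects terms of size $O(1/b)$ and $O(\eta/\lambda)$.

For the gate, identify $\mathbb R^4$ with the quaternions and set $P=e^{2\psi_{2j-1}}\dot\theta\bar\theta\in\operatorname{Im}\mathbb H=\mathbb R^3$. Then (B.1) gives

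$$\dot P=\eta b\,\chi(s-2)\sum_m\chi(y/\lambda-m)Z_m(\theta),\qquad Z_m(\theta)=\operatorname{Im}\big(b^{-1}\partial_\theta U_m\cdot\bar\theta\big).\tag{B.3}$$

For fixed $\theta$, the vector $b^{-1}\partial_\theta U_m$ has mean $0$, covariance $I_4$ and norm at most $\sqrt8$. Multiplication by $\bar\theta$ is orthogonal. Hence $Z_m(\theta)$ has mean $0$, covariance $I_3$ and norm at most $3$. It is also $Cb$-Lipschitz in $\theta$.

The speed bound gives $|P|\le2e^{\psi_{2j-1}}$. In particular,

$$s(t_*)=3+w\quad\Longrightarrow\quad|P(t_*)|\le3.\tag{B.4}$$

**Step 2: The clock is monotone.** Suppose $p(0)\ge0$. The other case is identical, with the sign of the cosine and the order of the cells reversed. At least one $\iota$ has $\phi_\iota(0)^2\le\frac12$, and for it at least one $\omega$ has $\cos(N^{-2}y(0)+\omega)\ge1/\sqrt2$. Such a pair is drawn with probability at least $1/8$. Fix it from now on.

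Since $y$ moves by at most $4N$, the product $(1-\phi_\iota^2)\cos(N^{-2}y+\omega)$ stays above $1/8$.

Let $t_{\rm in}$ be the first time at which $s=2$. The trajectory up to $t_{\rm in}$ does not depend on the signs, and if there is no such time we are done. Before $t_{\rm in}$, it spends time at least $1/4$ where $\chi(s-1)=1$. By (B.2), $p\ge N^{-5}/32-O(N^{-109})$ from then on. Thus, for every choice of signs,

$$N^{-6}\le\dot y\le2,\qquad|\ddot y|\le C\qquad\text{on }[t_{\rm in},t_*].\tag{B.5}$$

**Step 3: A martingale.** For $m\ge m_0=\lceil y(t_{\rm in})/\lambda\rceil$, let $t_m\in[t_{\rm in},t_*]$ be the time at which $y=m\lambda$, if it exists. Call $[t_m,t_{m+1}]$ a *cell*. By (B.5), each cell lasts at most $\lambda N^6$, and there are at most $4N/\lambda$ cells.

Let $\mathcal G_m$ be generated by the signs with first index below $m$. Up to $t_m$, or up to $t_*$ if $t_m$ does not exist, the trajectory avoids the supports of all kick terms with index at least $m$. By uniqueness for the equation of motion, this part of the trajectory is $\mathcal G_m$-measurable. Define

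$$a_m=\frac{c_\chi\,\chi(s(t_m)-2)}{\dot y(t_m)}\in[0,N^6],\qquad X_{m_0}=P(t_{\rm in}),\qquad X_{m+1}=X_m+a_mZ_m(\theta(t_m)).$$

If $t_m$ does not exist, set $a_m=0$ and evaluate $Z_m$ at any fixed point. This process, started at index $m_0$, satisfies the hypotheses of Lemma 4 with $r=N^{20}$.

**Step 4: The martingale tracks $P$.** Put $E_m(t)=\chi(s-2)Z_m(\theta)/\dot y$. Substitute $\upsilon=y/\lambda-m$ in (B.3) and use $\eta b\lambda=1$ to get

$$P(t_{m+1})-P(t_m)=\int_0^1\chi(\upsilon)\,E_m(t(\upsilon))\,d\upsilon.$$

Where $\chi(s-2)\ne0$, the gate has radius at least $b$, so $|\dot\theta|\le2/b$. Together with (B.5), this gives $|\dot E_m|\le CN^{12}$. The integral therefore differs from $c_\chi E_m(t_m)=X_{m+1}-X_m$ by at most $C\lambda N^{18}$.

Each of the two incomplete cells at the ends changes $P$ by at most $3N^6$. If $m$ is the last index for which $t_m$ exists, summing gives

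$$|X_m-P(t_*)|\le CN^{19}.\tag{B.6}$$

**Step 5: Conclusion.** Suppose $s(t_*)=3+w$. Then $[t_{\rm in},t_*]$ contains an interval of length $1/4$ on which $\chi(s-2)=1$. This interval contains at least $1/(4\lambda N^6)-2\ge N^{44}/8$ cells, each with $a_k\ge1/4$. At the last index $m$ we therefore have $V_m\ge N^{43}$. By (B.4) and (B.6), we also have $|X_m|\le N^{20}$.

By Lemma 4, this happens with probability at most $(8N^{-3})^{1/4}\le1/2$. The geodesic is thus blocked with probability at least $\frac18\cdot\frac12$. ∎

## C Proof of Theorem 1

**Step 0: Hiding the coordinates.** In $B$, the cap $\{z<z_{j-1}\}$ is diffeomorphic to $\mathbb R^n$. Cutting off a translation flow gives a diffeomorphism $\Psi_j$, compactly supported in this cap, that moves the compact set $\{z\le z_{j-1}-1\}$ off itself. Extend $\Psi_j$ to $M$ by the identity on the other factors.

Choose $\Phi_j\in\{\mathrm{id},\Psi_j\}$ uniformly and independently, and let $\Phi=\Phi_J\circ\cdots\circ\Phi_1$. Our family consists of all realizations of $\hat g=\Phi^*g$. Each is isometric to a metric (4.3), so Lemma 2 applies.

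Let $\mathcal F_j$ be generated by $\Phi_1,\dots,\Phi_j$ and the parameters of stages $1,\dots,j$. Set $O_j=\Phi^{-1}\{z>z_j\}$. For $k>j$, the map $\Phi_k$ is the identity and $u_k=0$ on $\{z>z_j\}$. Hence both the open set $O_j$ and the restriction of $\hat g$ to it are $\mathcal F_j$-measurable.

Define the *depth* of a query as the least $j\in\{0,\dots,J\}$ such that its geodesic lies in $O_j$, or $J+1$ if there is none. For a fixed query and $j\le J$, the event $\{\mathrm{depth}\le j\}$ belongs to $\mathcal F_j$. On this event, the whole answer is determined by $\mathcal F_j$.

**Step 1: One query.** Fix a query at $x$, condition on $\mathcal F_{j-1}$, and put $x'=\Phi_{j-1}\circ\cdots\circ\Phi_1(x)$. At most one of $x'$ and $\Psi_j(x')$ has $z\le z_{j-1}-1$. So with probability at least $1/2$, the point $\Phi_j(x')$ has $z>z_{j-1}-1$.

In that case the later diffeomorphisms fix a neighborhood of this point, and Lemma 5 applies to the image of the geodesic under $\Phi$. Therefore

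$$\mathbb P(\mathrm{depth}>j\mid\mathcal F_{j-1})\le\tfrac{31}{32}\,\mathbf 1\{\mathrm{depth}>j-1\}.$$

Iterating gives, for $0\le j\le J$ and $m\ge0$,

$$\mathbb P(\mathrm{depth}>j+m\mid\mathcal F_j)\le(31/32)^m.\tag{C.1}$$

**Step 2: Adaptive rounds.** Fix the algorithm's random seed, and treat its output as the base point of a query in round $K+1$. Let $\tau_k$ be the largest depth in the first $k$ rounds, with $\tau_0=0$.

By induction on $k$, the event $\{\tau_k\le j\}$ belongs to $\mathcal F_j$, and on it $\mathcal F_j$ determines the first $k$ rounds of answers. So on $\{\tau_k=j\}$, the next queries are fixed given $\mathcal F_j$. A union bound in (C.1) yields

$$\mathbb E[\tau_{k+1}-\tau_k]\le\sum_{m\ge0}\min\{1,Q(31/32)^m\}\le C\log(2Q).$$

Since $J+1\ge\sqrt d/(C\log N)$, Markov's inequality gives

$$\mathbb P(\tau_{K+1}=J+1)\le\frac{C(K+1)\log(2Q)}{J+1}\le\frac1{20},$$

provided the constant $c$ in the theorem is small enough.

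**Step 3: Distance to the target.** Averaging over the seed, we find one metric in the family for which the output lies in $O_J$ with probability at least $0.95$. On $O_J$ we have $z\circ\Phi>\varrho/2$.

Lemma 2 gives $\pi^*(O_J)\le2C/\varrho\le0.05$, which proves the total variation bound. The function $(z\circ\Phi)_+$ is 2-Lipschitz for $\hat g$, so

$$W_1(\nu,\pi^*)\ge\tfrac12\big(0.95\,\varrho/2-C\big)\ge c\sqrt d.\qquad∎$$

## D The Upper Bound

### D.1 Proof of Lemma 3

The matrix $U=Y'Y^{-1}$ is symmetric and satisfies $U'=-U^2-\mathsf R$, with $U(0)=-S$. Its least eigenvalue $\mu$ satisfies $\mu'\le-\mu^2+\kappa^2$ almost everywhere.

Suppose $\mu<-3\kappa$ at some $s\le1/3$. Then $\mu'\le-\frac89\mu^2$ from that time on, and $\mu$ blows up within time $3/8$. This contradicts the invertibility of $Y$. Hence $U\succeq-3\kappa I$ on $[0,2\alpha]$.

On this interval, put $\tau=\alpha-s/2$ and $W=(I+\tau U)^{-1}$. Then $0\prec W\preceq2I$, which at $s=0$ gives the first claim. Let

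$$F(s)=\tfrac12\log\det Y+\log\det(I+\tau U).$$

Using $W=I-\tau WU$ and $WU=UW$, we obtain

$$\begin{aligned}F'&=-\tfrac\tau2\operatorname{tr}(WU^2)-\tau\operatorname{tr}(W\mathsf R)\\&=-\tfrac\tau2\operatorname{tr}\big(W(U-\tau\mathsf R)^2\big)-\tau\operatorname{tr}\mathsf R+\tfrac{\tau^3}2\operatorname{tr}(W\mathsf R^2)\ \le\ \tau^3\ell^2.\end{aligned}$$

Integrating over $[0,2\alpha]$ gives

$$\tfrac12\log\det Y(2\alpha)\le\log\det(I-\alpha S)+\tfrac12\alpha^4\ell^2.$$

Finally, $(\log\det Y)''=-\operatorname{tr}U^2-\operatorname{tr}\mathsf R\le0$. Concavity gives $\log\det Y(2\alpha)\ge2\alpha\log\det Y(1)$. ∎

### D.2 Proof of Theorem 2

Let $D=4\sqrt d$, which bounds the diameter by the Bonnet–Myers theorem. Write $H(\nu)=\mathrm{KL}(\nu\|\pi^*)$.

We use the following facts about a probability measure $\nu'=f\pi^*$. For (a) and (b), see Cordero-Erausquin, McCann and Schmuckenschläger (2001) or Villani (2009, Chapters 10, 11 and 14). For (c), see Otto and Villani (2000).

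**(a)** There is a $D$-Lipschitz semiconcave function $\varphi$ such that $x\mapsto\mathrm{Exp}_x(-\nabla\varphi)$ transports $\nu'$ optimally to $\pi^*$, with $W_2^2(\nu',\pi^*)=\int|\nabla\varphi|^2d\nu'$. It has a second-order Taylor expansion almost everywhere.

**(b)** For $\nu'$-almost every $x$, consider the Jacobi matrix along $s\mapsto\mathrm{Exp}_x(-s\nabla\varphi)$ in a parallel orthonormal frame, with $Y(0)=I$ and $Y'(0)=-\nabla^2\varphi(x)$. It is invertible on $[0,1]$, and $\det Y(1)=f(x)$.

**(c)** Under Assumption 1, $W_2^2(\nu',\pi^*)\le2H(\nu')$.

**Step 1: The first iterate.** We count preimages as in Cheeger, Gromov and Taylor (1982). Let $r=1/(4\sqrt\Lambda)$, and let $B_a$ be the open ball of radius $a$ in $T_{x_0}M$. By Rauch comparison, $\mathrm{Exp}_{x_0}$ is a local diffeomorphism on $B_{3r}$, with Jacobian in $[2^{-d},2^d]$. Let $n_a(x)$ be the number of preimages of $x$ in $B_a$.

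Any two points $x,x'\in B(x_0,r)$ are joined by a path shorter than $2r$. By the Gauss lemma, its lift from each preimage of $x$ in $B_r$ stays in $B_{3r}$. Distinct lifts have distinct endpoints, so $n_r(x)\le n_{3r}(x')$. Integrating over $x'$ gives

$$n_r(x)\,\mathrm{vol}\,B(x_0,r)\le6^d|B_r|.$$

The density of $x_1$ with respect to $\pi^*$ is thus at most $12^d/\pi^*(B(x_0,r))$. By Bishop–Gromov, this is at most $(12D/r)^d$. Hence $H(\mathrm{Law}(x_1))\le d\log(192d)$.

**Step 2: Splitting the entropy.** Let $\nu$ and $\nu'=f\pi^*$ be the laws of $x_k$ and $x_{k+1}$. Let $\gamma(t)=\mathrm{Exp}_{x_k}(t\zeta_k)$ and $(x,v)=(\gamma(t_k),\dot\gamma(t_k))$.

By Liouville's theorem, the geodesic flow preserves the measure with position $\pi^*$ and standard Gaussian velocity. Convexity of relative entropy and the chain rule then give

$$H(\nu')+\mathcal E\le H(\nu),\qquad\mathcal E=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v\mid x)\,\|\,\mathcal N(0,I)\big).\tag{D.1}$$

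**Step 3: Bounding $\mathcal E$ from below.** Take $\varphi$ from (a). The function $\varphi\circ\gamma$ is semiconcave and $D|\zeta_k|$-Lipschitz, so the singular part of its second derivative is nonpositive. Since $\nu'\ll\pi^*$, Fubini's theorem shows that, almost surely, the absolutely continuous part equals $\nabla^2\varphi(\dot\gamma,\dot\gamma)$ for almost every $t\in[0,T]$. Integrating in $t$ gives

$$\mathbb E\,\nabla^2\varphi(v,v)\ge-2D\sqrt d/T=-8d/T.\tag{D.2}$$

Apply Lemma 3 to the Jacobi matrix in (b), with $\kappa=\sqrt\Lambda D$ and $\ell=\Lambda|\nabla\varphi(x)|^2$. For a standard Gaussian $\zeta\in T_xM$, this gives

$$\log\mathbb E\,e^{\frac\alpha2\nabla^2\varphi(\zeta,\zeta)}=-\tfrac12\log\det(I-\alpha\nabla^2\varphi)\le-\tfrac\alpha2\log f+\tfrac14\alpha^4\Lambda^2D^2|\nabla\varphi|^2.$$

Use the Donsker–Varadhan inequality conditionally on $x$, and integrate. By (D.2), (a) and (c),

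$$\mathcal E\ge\tfrac\alpha2\big(1-\alpha^3\Lambda^2D^2\big)H(\nu')-\frac{4\alpha d}T\ge\tfrac\alpha4H(\nu')-\frac{4\alpha d}T.$$

The last inequality holds because $\alpha^3\Lambda^2D^2=\sqrt\Lambda/(216D)\le\frac12$.

**Step 4: Recursion.** Substituting into (D.1) gives

$$H(\nu')-\frac{16d}T\le\frac1{1+\alpha/4}\Big(H(\nu)-\frac{16d}T\Big).$$

With Step 1 and $T=32d/\varepsilon^2$, it follows that

$$H(\mathrm{Law}(x_K))\le(1+\alpha/4)^{-(K-1)}\,d\log(192d)+\varepsilon^2/2.$$

Since $1/\alpha=24\sqrt{\Lambda d}$, this is at most $\varepsilon^2$ for $K\ge C\sqrt{\Lambda d}\,\log(d/\varepsilon)$. ∎
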